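# How Often Does the Cross-Entropy Distribution Hit the Rare Event?

Claude

*Autonomous unpublished manuscript*

The product-form cross-entropy (CE) method samples from the product of the marginals of the zero-variance distribution. We ask how likely such a sample is to fall in the rare event. For an increasing event of probability $e^{-t}$ in $n$ independent inputs, we prove that this *hit probability* is at least $\exp\{-nt/(n+t)\}$. Among increasing events of probability at least $e^{-t}$, the bound is attained within a factor $e^2n^{3/2}$. The worst case over all increasing events is of exact order $ne^{-n}$, and for the tail of a sum it is exactly $1/n$. We apply these results to the multi-stage CE algorithm with exact quantiles and marginals, for independent inputs and a nondecreasing performance function with atomless distribution. The algorithm reaches every target of positive probability if its quantile parameter is below $(1+0.56n)e^{-n}$, and it can fail to do so if the parameter is above $570ne^{-n}$.

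Key words: cross entropy; importance sampling; rare events; increasing events; copulas

---

## 1. Introduction

Many questions about production lines, project networks and reliability systems come down to computing

$$\alpha:=P(Z\in A),\qquad A=\{z:\mathcal M(z)\ge a\},$$

where $Z=(Z_1,\dots,Z_n)$ has independent components and distribution $f$. The performance function $\mathcal M$ is typically nondecreasing in each argument. The set $A$ is then *increasing*: if $z\in A$ and $z'\ge z$ componentwise, then $z'\in A$.

The zero-variance importance-sampling distribution is $g^*=f(\cdot\mid A)$. Homem-de-Mello (2007) minimizes the Kullback-Leibler divergence $\mathcal D(g^*,g)$ over all product distributions $g$. The minimizer, called *CE-optimal*, is

$$\bar g=\Pi g^*,$$

where $\Pi\mu$ denotes the product of the marginals of $\mu$. A sample from $g^*$ always lies in $A$. A sample from $\bar g$ need not, since its components may come from different ways of producing the event. We study the *hit probability*

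$$h:=\bar g(A).$$

This number governs the multi-stage algorithm that estimates $\bar g$. At each stage, the algorithm raises its level to the $(1-\rho)$-quantile of $\mathcal M$ under the current distribution. It can therefore advance only if the hit probability at the current level is at least $\rho$. Homem-de-Mello (2007) starts with $\rho$ between $0.01$ and $0.1$ and lowers it when necessary, but gives no bound on how far it may have to fall.

For arbitrary events, one can say no more than $h\ge\alpha$. Indeed, if $n\ge2$, the inputs are uniform on $\{1,\dots,q\}$, and $A$ is the event that $q$ divides their sum, then $\bar g=f$. Monotonicity changes this. For independent inputs and increasing events, our contributions are as follows.

(i) We prove the inequality

$$\frac1{\log(1/h)}\ \ge\ \frac1{\log(1/\alpha)}+\frac1n, \tag{1}$$

and show that the resulting bound on $h$ is sharp up to a factor polynomial in $n$ (Propositions 1 and 2).

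(ii) We show that the infimum of $h$ in dimension $n$ lies between $(1+0.56n)e^{-n}$ and $570ne^{-n}$ (Propositions 3 and 4). For sums it equals $1/n$ (Proposition 5).

(iii) We deduce matching thresholds for $\rho$ in the algorithm with exact quantiles and marginals, assuming that $\mathcal M(Z)$ has no atoms, and we bound the number of iterations (Proposition 7).

### 1.1. Literature Review

The multi-stage algorithm goes back to Rubinstein (1999). Homem-de-Mello and Rubinstein (2002) observed that it may stall when $\rho$ is fixed. The closest quantitative result we know concerns a parametric CE scheme for one fading model (arXiv:2511.18419). There the admissible $\rho$ is found to decay like $0.9182^M$ in the number $M$ of branches, and stalling is observed at $\rho=0.1$. Botev et al. (2016) study the relative error of samplers built from the marginals of $g^*$ for sums, and Beh and Morio (2026) supplement the marginals with an estimated copula. We know of no earlier bound on $h$, beyond $h\ge\alpha$, that covers all increasing events.

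For inputs with finite support, $h\ge\alpha$ is a case of the inequality of Baum and Eagon (1967), so (1) is a quantitative form of that inequality for increasing events. Propositions 3 and 4 can also be read as determining, up to a constant factor, the least volume of an increasing subset of $[0,1]^n$ that carries a copula. Côté and Wang (2026) study the related problem of the largest probability that a copula can give to a prescribed set.

Several tools are borrowed. Lemma 1 is a classical inequality of reliability theory and percolation (Barlow and Proschan 1975; Grimmett 1999, Theorem 2.38). The comparison distribution in Proposition 1 is a hazard-rate twist (Juneja and Shahabuddin 2002). The last step of Lemma 2 is the argument by which Rao et al. (2004) compare cumulative and differential entropy. Our examples use couplings with nearly constant sum, as in the theory of complete mixability (Wang and Wang 2011). Proposition 5 uses cyclic averaging in the manner of Katona (1972).

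## 2. Bounding the Hit Probability

### 2.1. Exponential Coordinates

All sets and functions are Borel. We write $|x|=\sum_i x_i$ and $t=\log(1/\alpha)$. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent standard exponential variables, independent of everything else. For $\gamma\ge-\infty$ with $P(\mathcal M(Z)\ge\gamma)>0$, put $g^*_\gamma=f(\cdot\mid\mathcal M\ge\gamma)$ and $\bar g_\gamma=\Pi g^*_\gamma$.

By Jensen's inequality,

$$\mu(A)=1\quad\Longrightarrow\quad \nu(A)\ge e^{-\mathcal D(\mu,\nu)}. \tag{2}$$

By Sklar's theorem, any distribution $\mu$ on $\mathbb R^n$ is the law of $\varphi(X)=(\varphi_1(X_1),\dots,\varphi_n(X_n))$, where each $X_i$ is standard exponential and each $\varphi_i$ is nondecreasing. The $X_i$ can be taken independent when $\mu$ is a product. The vector $\varphi(\xi_1,\dots,\xi_n)$ has law $\Pi\mu$, and $\varphi^{-1}(A)$ is increasing when $A$ is. We call this passing to *exponential coordinates*.

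For a product distribution $g$ and $p>0$, let $g^{[p]}$ be the product distribution whose marginal tail functions are the $p$th powers of those of $g$. We include a proof of the following known fact.

**Lemma 1** *If $g$ is a product distribution, $A$ is increasing and $p\ge1$, then $g^{[p]}(A)\le g(A)^p$.*

**Proof.** Equality holds for $n=1$, since $A$ is a half-line. In general, let $u(x)=g(A\mid z_1=x)$, which is nondecreasing. Induction on $n$ gives $g^{[p]}(A)\le\int u^p\,dg_1^{[p]}$. Apply Minkowski's inequality to $u=\int_0^1 I_{\{u>y\}}\,dy$ to obtain

$$\Big(\int u^p\,dg_1^{[p]}\Big)^{1/p}\le\int_0^1 g_1^{[p]}(u>y)^{1/p}\,dy=\int_0^1 g_1(u>y)\,dy=g(A).\qquad\blacksquare$$

### 2.2. Dependence on the Rarity of the Event

We first prove (1), together with a bound on the optimal value of the CE problem.

**Proposition 1** *Suppose that the inputs are independent, $A$ is increasing, and $0<\alpha<1$. Then*

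$$\mathcal D(g^*,\bar g)\le n\log\Big(1+\frac tn\Big)\qquad\text{and}\qquad h\ge\exp\Big(-\frac{nt}{n+t}\Big).$$

**Proof.** Write $f$ in exponential coordinates. The map $\varphi$ carries the new $g^*$ and $\bar g$ to the old ones. Hence $\alpha$ and $h$ are unchanged, and the new divergence is at least the old one. We may thus assume that the inputs are standard exponential.

Let $X\sim g^*$ and $m=\mathbb E|X|<\infty$. For $p>1$, Lemma 1 and Jensen's inequality give

$$\alpha^p\ \ge\ f^{[p]}(A)=\alpha\,\mathbb E\big[p^ne^{-(p-1)|X|}\big]\ \ge\ \alpha\,p^ne^{-(p-1)m}.$$

Thus $m\ge t+n\log p/(p-1)$. Letting $p\downarrow1$ yields $m\ge n+t$.

Put $\theta=n/(n+t)$. Since $\bar g$ is CE-optimal,

$$D:=\mathcal D(g^*,\bar g)\le\mathcal D(g^*,f^{[\theta]})=t-(1-\theta)m-n\log\theta\le-n\log\theta .$$

This is the first claim.

Next, let $\Lambda_i(x)=-\log\bar g_i((x,\infty))$. The variable $X_i$ has the continuous distribution $\bar g_i$, so $\Lambda_i(X_i)$ is standard exponential. The density of $\bar g^{[p]}$ with respect to $\bar g$ is $p^n\exp\{-(p-1)\sum_i\Lambda_i(x_i)\}$. Therefore

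$$\mathcal D(g^*,\bar g^{[p]})=D+n(p-1-\log p).$$

Lemma 1 and (2) now give, for every $p\ge1$,

$$p\log(1/h)\le-\log\bar g^{[p]}(A)\le D+n(p-1-\log p). \tag{3}$$

Take $p=1+t/n$. Then $D\le n\log p$, so the right-hand side is at most $t$. ■

The next result shows that the bound on $h$ is nearly attained. It also covers all levels below the target, which we need in Section 3.

**Proposition 2** *Let the inputs be $n$ independent standard exponentials. Let $t>0$ be such that $\tau:=nt/(n+t)\ge2$. There is a continuous nondecreasing $\mathcal M$, with $\mathcal M(Z)$ atomless, such that $P(\mathcal M(Z)\ge1)\ge e^{-t}$ and*

$$\bar g_\gamma(\mathcal M\ge1)\le e^2n^{3/2}e^{-\tau}\qquad\text{for all }\gamma\le1 .$$

For $\tau<2$ the right-hand side exceeds one, so nothing is lost by excluding that case.

**Proof.** Let $k=\lfloor\tau\rfloor$, so that $2\le k<n$, and let $\sigma=n/(n-k)$. Define $b_j=\sigma\max\{\log(k/j),0\}$ for $j=1,\dots,n$, with indices read modulo $n$. Put

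$$\mathcal M(z)=\max_{1\le r\le n}\ \min_{i:\,b_{i+r}>0}\ z_i/b_{i+r}.$$

This function is continuous and nondecreasing. Since $\mathcal M(Z)$ always equals one of finitely many atomless variables, it has no atoms. We have

$$|b|=\sigma\log(k^k/k!)\le \frac{nk}{n-k}\le t,$$

and hence $P(\mathcal M(Z)\ge1)\ge e^{-|b|}\ge e^{-t}$.

Because $\mathcal M(Z)>0$, it suffices to consider $\gamma\in[0,1]$. The event $\{\mathcal M(Z)\ge\gamma\}$ is the union of the events $Q_r=\{Z_i\ge\gamma b_{i+r}\text{ for all }i\}$. Let $N$ be the number of these events that occur.

Given $Q_r$, the inputs are independent and distributed as $\gamma b_{i+r}+\xi_i$. Under a product distribution, a nondecreasing and a nonincreasing function have nonpositive covariance (Harris 1960). Since $1/N$ is nonincreasing, for $x\ge0$,

$$\begin{aligned}P(Z_i\ge x,\ \mathcal M(Z)\ge\gamma)&=\sum_rP(Q_r)\,\mathbb E\big[I_{\{Z_i\ge x\}}/N\mid Q_r\big]\\&\le\sum_rP(Q_r)\,\mathbb E[1/N\mid Q_r]\;P(b_{i+r}+\xi\ge x).\end{aligned}$$

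The weights $P(Q_r)\mathbb E[1/N\mid Q_r]$ add up to $P(\mathcal M(Z)\ge\gamma)$, and they are equal by cyclic symmetry. Every marginal of $\bar g_\gamma$ is therefore stochastically dominated by $B+\xi$, where $B=b_j$ for a uniformly chosen index $j$.

For $x>0$ we have $P(B\ge x)\le(k/n)e^{-x/\sigma}$. Using $k/n=1-1/\sigma$, we obtain

$$P(B+\xi\ge x)\le e^{-x}+\frac kn\int_0^xe^{-y}e^{-(x-y)/\sigma}\,dy=e^{-x/\sigma}.$$

A union bound over $r$ and Stirling's formula give

$$\bar g_\gamma(\mathcal M\ge1)\le ne^{-|b|/\sigma}=\frac{n\,k!}{k^k}\le en\sqrt k\,e^{-k}\le e^2n^{3/2}e^{-\tau}.\qquad\blacksquare$$

Applying (3) with $p=1+t/n$ to this example gives

$$\mathcal D(g^*,\bar g)\ge n\log(1+t/n)-(1+t/n)\log(e^2n^{3/2}).$$

So the first bound of Proposition 1 is also sharp, up to $O(\log n)$, when $t/n$ stays bounded.

### 2.3. Dependence on the Dimension Alone

Proposition 1 implies $h\ge e^{-n}$, however rare the event. The true worst case is larger by a factor of order $n$. To recover that factor, we prove an entropy power inequality for exponential noise.

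Let $H$ denote differential entropy, and put

$$\kappa:=\exp(\mathbb E\log\xi)=e^{-0.5772\ldots}=0.5614\ldots.$$

**Lemma 2** *If $W\ge0$ has a density, finite mean and finite entropy, then*

$$e^{H(W+\xi)}\ \ge\ e+\kappa\,e^{H(W)}.$$

**Proof.** Let $W$ have density $q$ and cdf $F$, and let $Y=W+\xi$ have cdf $G$. The density of $Y$ is

$$r(y)=e^{-y}\psi(y),\qquad\psi(y)=\int_0^ye^wq(w)\,dw .$$

Note that $r(y)=P(W\le y<Y)=F(y)-G(y)$. Since $r\le1$ and $Y\ge0$ has finite mean, $H(Y)$ is finite.

The function $\log\psi$ is nondecreasing and locally absolutely continuous on $\{\psi>0\}$, a set that contains $W$ almost surely. By Tonelli's theorem,

$$\mathbb E[\log\psi(Y)-\log\psi(W)]=\int_{\{\psi>0\}}\frac{\psi'(y)}{\psi(y)}\,P(W\le y<Y)\,dy=\int q(y)\,dy=1 .$$

Since also $\mathbb E[Y-W]=1$, we get $\mathbb E\log r(W)=\mathbb E\log r(Y)=-H(Y)$.

The variable $U=F(W)$ is uniform, and

$$1=\mathbb E[r(W)/U]+\mathbb E[G(W)/U].$$

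By Jensen's inequality, the first term is at least $e^{1-H(Y)}$. For the second, Tonelli's theorem and Jensen's inequality give

$$\mathbb E\Big[\frac{G(W)}{U}\Big]=\int r(y)\log\frac1{F(y)}\,dy\ \ge\ \mathbb E\Big[\frac{r(W)}{q(W)}\log\frac1U\Big]\ \ge\ \kappa\,e^{H(W)-H(Y)}.$$

Add the two bounds and multiply by $e^{H(Y)}$. ■

The following bound holds for every distribution concentrated on $A$, and in particular for $g^*$.

**Proposition 3** *If $A\subset\mathbb R^n$ is increasing and $\mu$ is a distribution with $\mu(A)=1$, then*

$$\Pi\mu(A)\ge(1+\kappa n)\,e^{-n}.$$

**Proof.** Write $\mu$ in exponential coordinates, and let $A'=\varphi^{-1}(A)$ and $Y_i=X_i+\xi_i$. Almost surely $X\in A'$, and hence $Y\in A'$.

Write $Y_{\le k}=(Y_1,\dots,Y_k)$ and consider the mutual informations

$$I_k:=I(X;Y_{\le k})=H(Y_{\le k})-k,\qquad I_0:=0 .$$

They are finite, because $H(Y_i)\le1+\log2$. Since $I(X_{k+1};Y_{\le k})\le I_k$, the conditional law of $X_{k+1}$ given $Y_{\le k}$ almost surely satisfies the hypotheses of Lemma 2. Moreover,

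$$H(X_{k+1}\mid Y_{\le k})=1-I(X_{k+1};Y_{\le k})\ge1-I_k.$$

Apply Lemma 2 conditionally on $Y_{\le k}$, and then apply Jensen's inequality to the increasing convex function $x\mapsto\log(e+\kappa e^x)$. This gives

$$I_{k+1}-I_k=H(Y_{k+1}\mid Y_{\le k})-1\ \ge\ \log\big(1+\kappa e^{-I_k}\big).$$

Thus $e^{I_{k+1}}\ge e^{I_k}+\kappa$, and so $e^{I_n}\ge1+\kappa n$.

The divergence of the law of $Y$ from that of $(\xi_1,\dots,\xi_n)$ is $\mathbb E|Y|-H(Y)=n-I_n$. By (2),

$$\Pi\mu(A)=P\big((\xi_1,\dots,\xi_n)\in A'\big)\ge e^{I_n-n}\ge(1+\kappa n)e^{-n}.\qquad\blacksquare$$

For the converse we need a measure $\mu$ that arises by conditioning independent inputs. The next lemma produces one from a suitable coupling, using one extra input to adjust the weights.

**Lemma 3** *Let $B$ take values in a countable set $C\subset[0,\infty)^{n-1}$, with $P(B_i\ge x)\le e^{-x}$ for all $i$ and all $x\ge0$. Let $\rho>\sum_{c\in C}e^{-|c|}$, and let the inputs be $n$ independent standard exponentials. Then there are a continuous nondecreasing $\mathcal M$, with $\mathcal M(Z)$ atomless, and a level $a$ with $P(\mathcal M(Z)\ge a)>0$, such that*

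$$\bar g_\gamma(\mathcal M\ge a)<\rho\qquad\text{for all }\gamma\le a. \tag{4}$$

**Proof.** Choose a finite set $C'$ of atoms of $B$ whose probability $w$ satisfies $w^{-(n-1)}\sum_{c\in C}e^{-|c|}<\rho$. Let $\pi_c=P(B=c)/w$ for $c\in C'$, and fix $K>\max_{c\in C'}|c|$. Define

$$\mathcal M(z)=\max_{c\in C'}\ \min\Big\{\frac{z_n+\log\pi_c}{K-|c|},\ \min_{i<n:\,c_i>0}\frac{z_i}{c_i}\Big\}.$$

As in Proposition 2, this function has the stated regularity. For $\gamma>0$, the event $\{\mathcal M(Z)\ge\gamma\}$ is the union of the events

$$Q_c=\{Z_i\ge\gamma c_i\text{ for }i<n,\ \ Z_n\ge\gamma(K-|c|)-\log\pi_c\},$$

and $P(Q_c)=\pi_ce^{-\gamma K}$.

The vectors $(c,K-|c|)$ are distinct and all have sum $K$. The componentwise maximum of any two of them therefore has sum greater than $K$. Hence $P(Q_c\cap Q_{c'})=o(e^{-\gamma K})$ as $\gamma\to\infty$, for $c\ne c'$. It follows that the total variation distance between $g^*_\gamma$ and $\sum_c\pi_cf(\cdot\mid Q_c)$ tends to zero.

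Under this mixture, the $i$th input for $i<n$ is distributed as $\gamma B_i'+\xi$, where $B'\sim\pi$. Its probability of being at least $\gamma c_i$ tends to $P(B'_i\ge c_i)\le e^{-c_i}/w$. A union bound gives

$$\limsup_{\gamma\to\infty}\ \bar g_\gamma(\mathcal M\ge\gamma)\le w^{-(n-1)}\sum_{c\in C'}e^{-|c|}<\rho .$$

Choose $\gamma_0$ such that $\bar g_\gamma(\mathcal M\ge\gamma)<\rho$ for all $\gamma\ge\gamma_0$, and put $\alpha_0=P(\mathcal M(Z)\ge\gamma_0)$. For $\gamma\le\gamma_0$ we have $g^*_\gamma\le f/\alpha_0$ as measures, so $\bar g_\gamma\le f/\alpha_0^n$. Thus (4) holds for any $a>\gamma_0$ with $P(\mathcal M(Z)\ge a)<\rho\alpha_0^n$. ■

A simple choice of $B$ is a uniformly random cyclic shift of $(\log(m/j))_{j=1}^m$, with $m=n-1$. It gives

$$\sum_{c\in C}e^{-|c|}=m!/m^{m-1}, \tag{5}$$

which is of order $n^{3/2}e^{-n}$. To remove the extra $\sqrt n$, we couple the integer and fractional parts of the coordinates separately.

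**Proposition 4** *For every $n\ge4$, the conclusion of Lemma 3 holds with $\rho=570\,ne^{-n}$. In particular, some increasing event in $n$ independent inputs has $h<570\,ne^{-n}$.*

**Proof.** Let $m=n-3$. Recall that $\xi=G\log2+V$, where $G$ and $V$ are independent, $P(G\ge j)=2^{-j}$ for $j=0,1,\dots$, and $P(V\ge y)=2e^{-y}-1$ for $0\le y\le\log2$.

*Integer parts.* Choose $(T,R)$ with $P(T=j,R=r)=2^{-j-1}$ for $j\ge1$ and $0\le r<j$. These probabilities add up to one. For $i\le m$, set $G_i=T$ if $i\equiv R \pmod T$, and $G_i=0$ otherwise. Each $G_i$ has the law of $G$, and

$$\sum_{i\le m}G_i\ge T\lfloor m/T\rfloor\ge m-T+1 .$$

*Fractional parts.* Independently, let $(V_1,\dots,V_m)$ be a uniformly random cyclic shift of $(y_1,\dots,y_m)$, where $y_l=\log(2m/(m+l))$. Since $P(V\ge y_l)=l/m$, each $V_i$ is stochastically dominated by $V$. By Stirling's formula,

$$\exp\Big(-\sum_iV_i\Big)=\frac{(2m)!}{m!\,(2m)^m}\le\sqrt2\,(2/e)^m .$$

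*The coupling.* Put

$$B_i=G_i\log2+V_i\quad(i\le m),\qquad B_{m+1}=B_{m+2}=\log\frac{2^T}{T+1}.$$

The first $m$ components are stochastically dominated by $\xi$. So are the last two, because $P(T\ge j)=(j+1)2^{-j}$. The estimates above give

$$e^{-|B|}\le\sqrt2\,e^{-m}(T+1)^2\,2^{-T-1}.$$

When $T=j$, the vector $B$ takes at most $jm$ values. Therefore

$$\sum_{c\in C}e^{-|c|}\le\sqrt2\,me^{-m}\sum_{j\ge1}j(j+1)^22^{-j-1}=20\sqrt2\,me^{-m}<570\,ne^{-n}.$$

Lemma 3 completes the proof. ■

### 2.4. Sums and Longest Paths

More structure on $\mathcal M$ can give much larger hit probabilities.

**Proposition 5** *Let $A=\{z:\sum_iz_i\ge a\}$. If $\mu(A)=1$, then $\Pi\mu(A)\ge1/n$. The infimum of $h$ over all independent inputs and all $a$ with $\alpha>0$ equals $1/n$.*

**Proof.** Let $X^1,\dots,X^n$ be independent samples from $\mu$, with superscripts read modulo $n$. Each of the $n$ vectors $(X_i^{i+r})_{i\le n}$ has law $\Pi\mu$. Their entries together add up to at least $na$, so one of them lies in $A$. This proves the bound.

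For sharpness, assume $n\ge2$ and take $a=0$. Let $K_1,\dots,K_n$ be independent with values in $\{1,\dots,\ell\}$, where $P(K_1=j)\propto\varepsilon^{(n-1)j}$ and $P(K_i=j)\propto\varepsilon^{-j}$ for $i\ge2$. Put $Z_1=(n-1)n^{K_1}$ and $Z_i=-n^{K_i}$ for $i\ge2$. The event $Z\in A$ is then $K_1\ge\max_{i\ge2}K_i$.

An outcome has probability proportional to $\varepsilon^{\sum_{i\ge2}(K_1-K_i)}$. As $\varepsilon\to0$, the conditional law becomes uniform on the $\ell$ outcomes with $K_1=\dots=K_n$. Hence $h\to\ell^{-1}\sum_{j\le\ell}(j/\ell)^{n-1}$, which tends to $1/n$ as $\ell\to\infty$. ■

**Proposition 6** *Let $\mathcal M$ be the longest-path length in a network with $n$ arcs, in which every path has at most $L\le n$ arcs. Let $A=\{\mathcal M\ge a\}$. If $\mu(A)=1$, then*

$$\Pi\mu(A)\ge\big(L/(en)\big)^L.$$

**Proof.** Write $\mu$ in exponential coordinates, and let $\Gamma$ be a longest path for $\varphi(X)$. Almost surely, every $y$ with $y_i\ge X_i$ for $i\in\Gamma$ belongs to $\varphi^{-1}(A)$. Thus, for any $c\ge0$,

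$$-\log\Pi\mu(A)\le\sum_{i\in\Gamma}X_i\le Lc+\sum_{i=1}^n(X_i-c)^+\qquad\text{almost surely}.$$

The right-hand side has mean $Lc+ne^{-c}$. Take $c=\log(n/L)$. ■

The factor $(L/n)^L$ is essentially unavoidable. Consider $n/L$ disjoint paths of $L$ arcs each, with Bernoulli$(\varepsilon)$ lengths and $a=L$. As $\varepsilon\to0$, each marginal of $g^*$ tends to Bernoulli$(L/n)$, and so $\lim h\le(n/L)(L/n)^L$.

## 3. Reaching the Target Level

### 3.1. The Algorithm

We consider the multi-stage algorithm with sampling error removed and with $\rho\in(0,1)$ fixed.

**Algorithm 1**

1. *Set $\gamma^0:=-\infty$ and $k:=1$.*
2. *Let $\gamma^k$ be the largest $x\le a$ such that $\bar g_{\gamma^{k-1}}(\mathcal M\ge x)\ge\rho$.*
3. *If $\gamma^k=a$, stop and return $\bar g_a$. Otherwise increase $k$ by one and go to step 2.*

### 3.2. Convergence Issues

**Proposition 7** *Suppose that the inputs are independent, $\mathcal M$ is nondecreasing, $\mathcal M(Z)$ has no atoms, and $0<\alpha<1$. Put*

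$$h_*:=\max\big\{(1+\kappa n)e^{-n},\ e^{-nt/(n+t)}\big\}.$$

*(a) If $\rho<h_*$, then Algorithm 1 stops after at most $\lceil nt/\log(h_*/\rho)\rceil$ iterations. One may replace $h_*$ by $1/n$ for sums, and by $(L/(en))^L$ for longest paths as in Proposition 6.*

*(b) If $\rho>570ne^{-n}$, there is a problem in dimension $n$, satisfying the hypotheses, on which Algorithm 1 never stops. If $t_0>0$ and $\rho>e^2n^{3/2}e^{-nt_0/(n+t_0)}$, there is such a problem with $\alpha\ge e^{-t_0}$.*

**Proof.** (a) Write $\alpha(\gamma)=P(\mathcal M(Z)\ge\gamma)$. By Propositions 1 and 3, we have $\bar g_\gamma(\mathcal M\ge\gamma)\ge h_*$ for all $\gamma\le a$. For sums and longest paths, use Propositions 5 and 6 instead.

Let $\lambda=(\rho/h_*)^{1/n}<1$, and let $\gamma<a$ be the current level. If $\lambda\alpha(\gamma)\le\alpha$, put $\gamma'=a$. Otherwise, use the absence of atoms to choose $\gamma'\in(\gamma,a)$ with $\alpha(\gamma')=\lambda\alpha(\gamma)$.

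In both cases $g^*_\gamma\ge\lambda g^*_{\gamma'}$ as measures. Taking marginals and multiplying them gives

$$\bar g_\gamma(\mathcal M\ge\gamma')\ge\lambda^n\,\bar g_{\gamma'}(\mathcal M\ge\gamma')\ge\rho .$$

The next level is therefore at least $\gamma'$. Each iteration that does not stop multiplies $\alpha(\gamma)$ by at most $\lambda$, and the algorithm has stopped by iteration $k$ if $\lambda^k\le\alpha$.

(b) The algorithm can stop only if $\bar g_\gamma(\mathcal M\ge a)\ge\rho$ for some $\gamma<a$. The examples of Propositions 4 and 2 rule this out. Their restrictions $n\ge4$ and $\tau\ge2$ hold automatically, since $\rho<1$. ■

Part (b) applies equally when $\rho$ varies between iterations but stays above the stated bound. On the example of Proposition 4, any adaptive rule must therefore lower $\rho$ below $570ne^{-n}$ before it can stop. Even with exact marginals, the expected number of samples needed to see the target event once is then at least $e^n/(570n)$.

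### 3.3. Discussion

Propositions 3, 5 and 6 make no assumption on $\mu$ beyond $\mu(A)=1$. They apply, for instance, to any weighted empirical distribution of the samples that reached the current level. If each coordinate is redrawn independently from these samples, the new point reaches that level with at least the stated probability, however poor the weights are.

Inequality (1) can also be iterated. When the CE method is used for optimization, the likelihood ratios are dropped. At a fixed level, the update becomes

$$f^{k+1}=\Pi\big(f^k(\cdot\mid A)\big),\qquad f^0=f.$$

**Corollary 1** *If $f$ is a product distribution, $A$ is increasing and $0<\alpha<1$, then for all $k\ge1$,*

$$f^k(A)\ \ge\ \exp\Big(-\frac{1}{1/t+k/n}\Big)\ \ge\ e^{-n/k}.$$

**Proof.** Every $f^k$ is a product distribution. By Proposition 1, each update increases $1/\log(1/f^k(A))$ by at least $1/n$. If $f^k(A)=1$, then $f^{k+1}=f^k$. ■

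Thus $n$ updates bring every increasing event of positive probability to probability at least $1/e$, whatever its initial rarity.

## 4. Numerical Results

The values in this section come from formulas, not from simulation. Table 1 brackets the worst-case hit probability over increasing events, using Proposition 3 and Lemma 3 with (5). For these dimensions, (5) is smaller than the bound of Proposition 4.

**Table 1: Bounds on the Worst-Case Hit Probability**

| $n$ | 3 | 6 | 7 | 10 | 50 |
|---|---|---|---|---|---|
| Lower | 0.133 | 0.0108 | 0.0044 | $3.0\times10^{-4}$ | $5.6\times10^{-21}$ |
| Upper | 1 | 0.192 | 0.093 | $8.5\times10^{-3}$ | $4.6\times10^{-19}$ |

Under the hypotheses of Proposition 7, the choice $\rho=0.1$ always works for $n\le3$ and can fail for $n\ge7$. The choice $\rho=0.01$ always works for $n\le6$ and can fail for $n\ge10$.

Exponential decay also occurs in the flow line used as a test problem by Homem-de-Mello (2007). Take two stations and $J$ jobs, with independent Bernoulli$(\varepsilon)$ service times. Let $A$ be the event that the completion time takes its maximum value $J+1$. This happens when, for some $k$, jobs $1,\dots,k$ take unit time at the first station and jobs $k,\dots,J$ take unit time at the second.

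As $\varepsilon\to0$, the distribution $g^*$ becomes uniform on the $J$ minimal configurations. Under the limit of $\bar g$, job $j$ takes unit time with probability $(J-j+1)/J$ at the first station and $j/J$ at the second.

Let $R$ be the number of leading ones at the first station, and $R'$ the number of trailing ones at the second. These variables are independent and identically distributed, with

$$P(R\ge k)=\frac{J!}{(J-k)!\,J^k},\qquad P(R=k)=\frac kJ\,P(R\ge k).$$

Hence

$$\lim_{\varepsilon\to0}h=P(R+R'\ge J+1)=\frac{J!}{J^{J+1}}\sum_{k=1}^Jk\binom{J-1}{k-1}=\frac{(J+1)\,2^{J-2}\,J!}{J^{J+1}}.$$

This equals $0.102$ for $J=10$, $6.4\times10^{-3}$ for $J=20$, and $9.8\times10^{-7}$ for $J=50$.

## 5. Concluding Remarks

For increasing events in independent inputs, we have determined the worst-case hit probability of the CE-optimal distribution. It is known within a polynomial factor for given dimension and rarity, within a constant factor for given dimension, and exactly for sums. The first two results also locate, to the same accuracy, the quantile parameter at which the idealized multi-stage algorithm can begin to stall.

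A large hit probability does not by itself imply a small variance, and Proposition 7 does not account for sampling error. We have also not shown that sums can stall for every $\rho>1/n$. Finally, it would be interesting to know whether the worst-case hit probability, divided by $ne^{-n}$, converges as $n\to\infty$.
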